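# A Short Proof of the Recovery Bounds for Weighted $\ell_r-\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

Zhou and Yu bounded the reconstruction error of weighted $\ell_r-\ell_1$ minimization, for $0<r\le1$ and $0\le\alpha\le1$, under a condition on the $r$-restricted isometry constants of the measurement matrix. We give a short, self-contained proof of their theorem with the same constants. One application of Hölder's inequality absorbs the non-separable $\ell_1$ term into coordinate weights, and the classical argument for $\ell_r$-minimization does the rest. For $\alpha>0$, the same proof works under a weaker isometry condition. For $\alpha<1$, the weights also yield the bounds of Zhou and Yu based on $q$-ratio constrained minimal singular values.

**Keywords:** compressive sensing, nonconvex sparse recovery, restricted isometry property, Hölder's inequality, $q$-ratio constrained minimal singular values

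## 1. INTRODUCTION

In compressive sensing, a sparse or nearly sparse vector $x\in\mathbb R^N$ has to be estimated from the data

$$y=Ax+e,\qquad A\in\mathbb R^{m\times N},\qquad \|e\|_2\le\eta, \tag{1}$$

where $m$ is typically far smaller than $N$. Candès, Romberg and Tao [1] showed that $\ell_1$-minimization does this stably under the restricted isometry property (RIP). Their proof sorts the error vector and cuts it into blocks. Chartrand and Staneva [2] introduced the $r$-RIP and adapted that argument to $\ell_r$-minimization with $0<r\le1$. Shen and Li [3] treated compressible signals in the same framework.

Following the $\ell_1-\ell_2$ model of Yin et al. [4], Zhou and Yu [5] proposed the problem

$$\min_{z\in\mathbb R^N}\ \Phi(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\eta, \tag{2}$$

with $0<r\le1$, $0\le\alpha\le1$ and $(r,\alpha)\ne(1,1)$. Their main result, Theorem 1 of [5], is an $\ell_2$ error bound under an $r$-RIP condition. They also gave bounds in terms of $q$-ratio constrained minimal singular values (CMSV). Later studies of (2) use other hypotheses on $A$, such as null space properties [6] and mutual coherence [7].

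The difficulty in (2) is that $\Phi$ is not a sum over coordinates. The proof in [5] deals with this by carrying $\ell_1$ terms along. It derives a cone inequality with such terms on both sides, bounds $\Phi$ from below on each block by a calculus lemma, and then reassembles the blocks. Li, Ge and Chen [8] follow the same pattern for the penalty $\ell_1-\alpha\ell_2$.

Here we remove the $\ell_1$ term at the outset. Hölder's inequality gives a separable function $\sum_i w_i|z_i|^r$ that lies above $\Phi$ and touches it at the minimizer. Individual weights $w_i$ may vanish, but the same inequality shows that any $M$ of them add up to at least $M-\alpha M^r$. This is enough for the block argument of [1, 2], which only ever uses a whole block at a time.

Replacing a concave penalty by a tangent majorant is a familiar device. It underlies the difference of convex functions algorithm [9], used for computation in [4, 5], as well as reweighted $\ell_1$-minimization [10] and Zhang's analysis of multi-stage convex relaxation [11]. Concavity is also the basis of the exact recovery results of Tran and Webster [12] for non-separable penalties. Our contribution is to take the tangent at the minimizer in the variables $|z_i|^r$ and to run the block argument on sums of the resulting weights. We are not aware of an earlier proof of the bounds in [5] along these lines.

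Section 2 constructs the weights and proves the $r$-RIP bound, followed by the $q$-ratio CMSV bounds. Section 3 contains closing comments.

## 2. RECOVERY ANALYSIS

Write $[N]=\{1,\dots,N\}$, and let $z_S$ be the vector obtained from $z$ by setting the entries outside $S$ to zero. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\sigma_s(x)_r=\min_{|S|\le s}\|x_{S^c}\|_r$.

Throughout, $x$ satisfies (1), $\hat x$ is any feasible point of (2) with $\Phi(\hat x)\le\Phi(x)$, and $h=\hat x-x$. Since $x$ is feasible, every solution of (2) is such an $\hat x$. Feasibility of both points gives

$$\|Ah\|_2\le2\eta. \tag{3}$$

Besides Hölder's inequality and the triangle inequality, we use only the scalar inequalities

$$(u+v)^r\le u^r+v^r,\qquad (u+v)^{1/r}\le2^{1/r-1}\big(u^{1/r}+v^{1/r}\big)\qquad(u,v\ge0). \tag{4}$$

### 2.1. $r$-RIP

**Definition 1.** ([2]) *For a positive integer $k$, the $r$-restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ for which every $k$-sparse $z$ satisfies*

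$$(1-\delta)\|z\|_2^r\le\|Az\|_r^r\le(1+\delta)\|z\|_2^r.$$

The following lemma is the only place where the form of $\Phi$ is used.

**Lemma 1.** *There are weights $w_1,\dots,w_N\in[1-\alpha,1]$ such that, for all $B,S\subseteq[N]$,*

$$\sum_{i\in B}w_i\ge|B|-\alpha|B|^r, \tag{5}$$

$$\sum_{i\notin S}w_i|h_i|^r\le\sum_{i\in S}w_i|h_i|^r+2\|x_{S^c}\|_r^r. \tag{6}$$

*Proof.* Choose a probability vector $p$ with $|\hat x_i|=p_i\|\hat x\|_1$ for all $i$, and set

$$w_i=1-\alpha p_i^{1-r}\qquad(\text{with }0^0=1).$$

Hölder's inequality gives $\sum_ip_i^{1-r}|z_i|^r\le\|z\|_1^r$, with equality at $z=\hat x$. Hence

$$\Phi(z)\le\sum_iw_i|z_i|^r\quad\text{for all }z,\quad\text{with equality at }z=\hat x.$$

Taking for $z$ the indicator vector of $B$ gives (5). Taking $z=x$ gives

$$\sum_iw_i\big(|\hat x_i|^r-|x_i|^r\big)\le\Phi(\hat x)-\Phi(x)\le0.$$

By (4), the difference $|\hat x_i|^r-|x_i|^r$ is at least $-|h_i|^r$, and also at least $|h_i|^r-2|x_i|^r$. Use the first bound on $S$ and the second on $S^c$. Since $0\le w_i\le1$, this gives (6). ∎

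We state the main theorem with a free parameter $\beta$. The choice $M=as$ and $\beta=s^{1-r/2}+\alpha s^{r/2}$ gives exactly Theorem 1 of [5].

**Theorem 1.** *Let $s$ and $M$ be positive integers, let $\beta\ge s^{1-r/2}$, and put $b=(M^{1-r/2}-\alpha M^{r/2})/\beta$. If*

$$\delta_M+b\,\delta_{M+s}<b-1, \tag{7}$$

*then*

$$\|\hat x-x\|_2\le C_1m^{1/r-1/2}\eta+C_2\,\beta^{-1/r}\sigma_s(x)_r, \tag{8}$$

*where*

$$C_1=\frac{2^{1/r}(1+b^{1/r})}{(b-b\delta_{M+s}-1-\delta_M)^{1/r}},\qquad C_2=\frac{2^{2/r-1}\big[(1+\delta_M)^{1/r}+(1-\delta_{M+s})^{1/r}\big]}{(b-b\delta_{M+s}-1-\delta_M)^{1/r}}.$$

*Proof.* Put $L=1-\delta_{M+s}$ and $U=1+\delta_M$. Since $b\ge0$, condition (7) gives $b>1$, $bL-U>0$ and $L>0$.

Choose $S$ with $|S|\le s$ and $\|x_{S^c}\|_r=\sigma_s(x)_r$. List $S^c$ in order of decreasing $|h_i|$ and cut it into consecutive blocks $S_1,S_2,\dots$ of size $M$, the last possibly shorter. Set

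$$H=\|h_{S\cup S_1}\|_2^r,\qquad T=\sum_{k\ge2}\|h_{S_k}\|_2^r,\qquad\varepsilon=m^{1-r/2}(2\eta)^r,\qquad\nu=\frac{2\sigma_s(x)_r^r}{\beta}.$$

If $S_{k+1}$ is nonempty, then $|S_k|=M$ and $M^{-r/2}\|h_{S_{k+1}}\|_2^r\le|h_i|^r$ for each $i\in S_k$. Multiply by $w_i$ and sum over $i$ and $k$. By (5), (6) and $\|h_S\|_r^r\le s^{1-r/2}\|h_S\|_2^r\le\beta H$,

$$(M-\alpha M^r)M^{-r/2}\,T\le\sum_{i\notin S}w_i|h_i|^r\le\beta H+2\sigma_s(x)_r^r.$$

Dividing by $\beta$ gives

$$bT\le H+\nu. \tag{9}$$

Next, $Ah_{S\cup S_1}=Ah-\sum_{k\ge2}Ah_{S_k}$, and $\|Ah\|_r^r\le m^{1-r/2}\|Ah\|_2^r\le\varepsilon$ by (3). Subadditivity of $\|\cdot\|_r^r$ and Definition 1 therefore give

$$LH\le\varepsilon+UT. \tag{10}$$

Substituting each of (9) and (10) into the other, we get

$$(bL-U)H\le b\varepsilon+U\nu,\qquad(bL-U)T\le\varepsilon+L\nu.$$

The triangle inequality and (4) now yield

$$\|h\|_2\le H^{1/r}+T^{1/r}\le2^{1/r-1}\,\frac{(1+b^{1/r})\,\varepsilon^{1/r}+(U^{1/r}+L^{1/r})\,\nu^{1/r}}{(bL-U)^{1/r}}.$$

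Since $\varepsilon^{1/r}=2m^{1/r-1/2}\eta$ and $\nu^{1/r}=2^{1/r}\beta^{-1/r}\sigma_s(x)_r$, this is (8). ∎

When $\eta=0$ and $\sigma_s(x)_r=0$, the theorem says that $x$ is the only feasible point whose objective value is at most $\Phi(x)$. This proves the following extension of Corollary 1 in [5].

**Corollary 1.** *Under the hypotheses of Theorem 1, if $x$ is $s$-sparse and $\eta=0$, then $x$ is the unique solution of (2).*

**Remarks.** The block decomposition and the step (10) come from [1, 2], and they are used already when $\alpha=0$. For $\alpha>0$, the proof in [5] adds four further steps:

- its Lemma 1, proved by rescaling and differentiating a function of $N$ variables;
- the splitting of $\|x+h\|_1^r$ that leads to its inequality (11);
- the recombination of the $\ell_1$ norms of the blocks after its inequality (15);
- the estimate of the leftover term $\alpha\|h_S\|_1^r$ in its inequality (16).

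All four are replaced here by the single use of Hölder's inequality in Lemma 1. No $\ell_1$ norm occurs in the proof of Theorem 1.

The leftover term is also the origin of the summand $\alpha s^{r/2}$ in the value of $\beta$ used in [5]. Since that term does not arise here, we may take $\beta=s^{1-r/2}$, so that

$$b=(M/s)^{1-r/2}\,(1-\alpha M^{r-1}).$$

This is $1+\alpha s^{r-1}$ times the value in [5], which weakens (7) whenever $\alpha>0$. For example, with $r=1/2$, $\alpha=1$, $s=1$ and $M=16$, the condition $\delta_{16}+3\delta_{17}<2$ of [5] becomes $\delta_{16}+6\delta_{17}<5$.

### 2.2. $q$-Ratio CMSV

Lemma 1 also supplies the cone inequality behind the two remaining theorems of [5]. They involve the following quantities.

**Definition 2.** ([13]) *Let $1<q\le\infty$ and $t\ge1$. The $q$-ratio sparsity of $z\ne0$ and the $q$-ratio CMSV of $A$ are*

$$s_q(z)=\left(\frac{\|z\|_1}{\|z\|_q}\right)^{\frac q{q-1}},\qquad\rho_{q,t}(A)=\min_{z\ne0,\ s_q(z)\le t}\frac{\|Az\|_2}{\|z\|_q},$$

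*where $q/(q-1)=1$ if $q=\infty$.*

We now assume $\alpha<1$, as is needed for the constants in [5] to be finite. For $c\in\{2,4\}$ and a positive integer $s$, write

$$t_c=\left(\frac{c\,s^{1-r/q}}{1-\alpha}\right)^{\frac q{r(q-1)}},\qquad\rho^{(c)}=\rho_{q,t_c}(A).$$

Parts (i) and (ii) below are Theorems 2 and 3 of [5].

**Theorem 2.** *Let $0\le\alpha<1$ and $1<q\le\infty$.*

*(i) If $x$ is $s$-sparse and $\rho^{(2)}>0$, then*

$$\|\hat x-x\|_q\le\frac{2\eta}{\rho^{(2)}},\qquad\|\hat x-x\|_r\le\left(\frac{2^{r+1}}{1-\alpha}\right)^{1/r}\frac{s^{1/r-1/q}\eta}{\rho^{(2)}}.$$

*(ii) If $x$ is arbitrary and $\rho^{(4)}>0$, then*

$$\|\hat x-x\|_q\le\frac{2\eta}{\rho^{(4)}}+s^{1/q-1/r}\sigma_s(x)_r,$$

$$\|\hat x-x\|_r\le\left(\frac4{1-\alpha}\right)^{1/r}\left(\frac{s^{1/r-1/q}\eta}{\rho^{(4)}}+\sigma_s(x)_r\right).$$

*Proof.* We may assume $h\ne0$. Choose $S$ as before and add $\sum_{i\in S}w_i|h_i|^r$ to both sides of (6). Since $1-\alpha\le w_i\le1$ and $\|h_S\|_r^r\le s^{1-r/q}\|h\|_q^r$, we obtain

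$$(1-\alpha)\|h\|_1^r\le(1-\alpha)\|h\|_r^r\le2s^{1-r/q}\|h\|_q^r+2\sigma_s(x)_r^r. \tag{11}$$

The condition $s_q(h)\le t_c$ is equivalent to

$$(1-\alpha)\|h\|_1^r\le c\,s^{1-r/q}\|h\|_q^r. \tag{12}$$

If (12) holds and $\rho^{(c)}>0$, then Definition 2 and (3) give $\|h\|_q\le2\eta/\rho^{(c)}$.

In case (i), $\sigma_s(x)_r=0$, so (11) implies (12) with $c=2$. This proves the $\ell_q$ bound, and inserting it into (11) proves the $\ell_r$ bound.

In case (ii), either (12) holds with $c=4$, or it fails and (11) forces $\|h\|_q\le s^{1/q-1/r}\sigma_s(x)_r$. The $\ell_q$ bound holds in both cases. Finally, (11) and (4) give

$$\|h\|_r\le\frac12\left(\frac4{1-\alpha}\right)^{1/r}\Big(s^{1/r-1/q}\|h\|_q+\sigma_s(x)_r\Big),$$

and inserting the $\ell_q$ bound completes the proof. ∎

**Remarks.** From (11) onward, the argument is that of [5]. The derivation of (11) given there passes through $\|h\|_1^r\ge\|h_S\|_1^r+\|h_{S^c}\|_1^r$, which is false when $r<1$ and both parts are nonzero. The proof above avoids this step and shows that the stated bounds are unaffected.

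## 3. CONCLUSION

We have shown that the error of weighted $\ell_r-\ell_1$ minimization satisfies an ordinary $\ell_r$ cone inequality with coordinate weights, and that these weights have a large sum on every large set of indices. The $r$-RIP theorem of Zhou and Yu then follows from the classical block argument, with its original constants and, for $\alpha>0$, also under a weaker hypothesis. For $\alpha<1$, the same inequality gives their $q$-ratio CMSV bounds.

Our value of $b$ still differs from the value $(M/s)^{1-r/2}$ for $\ell_r$-minimization [2] by the factor $1-\alpha M^{r-1}$. The majorization method of [12] is a natural tool for trying to remove this factor, but we have not pursued it here.
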